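# Limits on Coverage When Enumerating Safe Regions of Neural Networks with ε-Bounded Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ε-ProVe of Marzari et al. describes the safe inputs of a neural network by disjoint boxes with sides at least $\epsilon$. If the safe set in $[0,1]^d$ can be partitioned into boxes with sides at least $k\epsilon$, where $k\ge3$, the algorithm is guaranteed to recover a fraction $((k-2)/k)^d=e^{-\Theta(d/k)}$ of it. The same hypothesis says that a perfect solution exists, so one might expect to do much better. We prove two lower bounds under this hypothesis.

First, there are ReLU networks on which every axis-parallel splitting heuristic recovers only a fraction $O(e^{-\Omega(d/k)})$ with boxes of side at least $\epsilon$. This holds even if each box need only contain a fixed positive fraction of safe points. Second, assume the randomized Exponential Time Hypothesis, take $\epsilon=\Theta(1/d)$, and keep the safety tolerance $\epsilon^d$ of the original theorem. Then for $k\le d/\operatorname{polylog}d$, no algorithm running in time $2^{\operatorname{poly}(d)}$ times a polynomial in the network size can guarantee a fraction $2^{-(d/k)^c}$ with such disjoint boxes. Here $c>0$ is an absolute constant.

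## Introduction

A verifier that finds one violation of a safety property says little about where a deep neural network (DNN) can be trusted. Marzari et al. (2024) therefore asked for a description of all safe inputs. Their problem ε-RUA-DNN asks for disjoint boxes, with sides at least $\epsilon$, that cover as much of the safe set as possible. Their algorithm ε-ProVe splits the domain recursively and tests each piece by sampling.

Their coverage guarantee assumes that the safe set can be partitioned into boxes with sides at least $k\epsilon$. It follows by rounding these boxes to a grid, and it gives constant coverage only when $k=\Omega(d)$. The later random-forest method RF-ProVe (Marzari et al. 2025) has the same guarantee. The loss looks like an artifact of the grid, since a better heuristic could cut exactly at the faces of the hidden boxes and an unrestricted algorithm could search for the boxes themselves.

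To our knowledge, neither improvement had been ruled out. The #P-hardness of exact enumeration (Marzari et al. 2023, 2024) does not constrain algorithms that, like ε-ProVe, may spend time exponential in $d$. Partitions into rectangles without short sides have been studied in the plane (O'Rourke and Tewari 2004), and cube packing has approximation schemes in each fixed dimension (Hochbaum and Maass 1985). Lower bounds for recursive cutting count either fragments (Paterson and Yao 1992) or objects left uncut (Abed et al. 2015; de Berg et al. 2026). Here cutting a box costs nothing unless it leaves a sliver, and a sliver carries less than a $1/k$ fraction of the box.

Our main tool is a parity construction that combines many slivers into one heavy obstacle using only $O(k)$ dimensions. It gives the following results.

- **Splitting (Theorem 5).** For any fixed tolerance, the exponent $d/k$ is optimal up to a constant factor among all axis-parallel splitting heuristics that return boxes with sides at least $\epsilon$. No complexity assumption is needed.
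- **Arbitrary algorithms (Theorem 11).** Assume the randomized Exponential Time Hypothesis (ETH), $\epsilon=\Theta(1/d)$ and tolerance $\epsilon^d$. Then the condition $k=\Omega(d)$ for constant coverage is optimal up to polylogarithmic factors, even with time $2^{\operatorname{poly}(d)}$.

## Preliminaries

### Boxes, Purity and Coverage

An instance is a ReLU network $\mathcal N$ with safe set $\Gamma=\{x\in[0,1]^d:\mathcal N(x)\ge0\}$. We write $|\mathcal N|$ for its encoding length and $|A|$ for the volume of a region $A$. Boxes are closed and axis-parallel, and *disjoint* boxes have disjoint interiors.

A box is *$\gamma$-bounded* if all its sides have length at least $\gamma$. A set is *$k$-thick* if it can be partitioned into $k\epsilon$-bounded boxes. The *purity* of a box $r$ is $\operatorname{pur}(r)=|r\cap\Gamma|/|r|$. The *coverage* of a family of boxes is the fraction of $\Gamma$ in its union.

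**Definition 1** (*ε-RUA-DNN on $k$-thick instances*).

**Input:** a network whose safe set is $k$-thick.

**Output:** disjoint $\epsilon$-bounded boxes of purity at least $\rho$, with coverage as large as possible.

The optimal coverage is always 1. The guarantee that we compare against is the following.

**Theorem 1** (Marzari et al. 2024). *Let $k\ge3$ and $1-\epsilon^d<\rho<1$. With any prescribed confidence, ε-ProVe returns a solution of coverage at least $((k-2)/k)^d$.*

This quantity is at least $e^{-4d/k}$. For $\rho=1-\epsilon^d/2$ and constant confidence, the algorithm uses $\epsilon^{-O(d)}$ network evaluations.

A *splitting tree* is a finite binary tree of boxes in which each internal box is cut into its two children by an axis-parallel hyperplane. Every run of iterative refinement, with any heuristic, produces a splitting tree of $[0,1]^d$.

### Words and Tiles

We design our instances over the alphabet $\Sigma=\{L,M,R\}$. The letters stand for a long left interval, a thin middle interval and a long right interval. Put $L^+=\{L,M\}$ and $R^+=\{M,R\}$.

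A *tile* in $\Sigma^D$ is a product whose sides are among $\{L\},\{R\},L^+,R^+$. We write products by juxtaposition. A set of words is *tileable* if it is a disjoint union of tiles. Products and disjoint unions of tileable sets are tileable.

Both lower bounds use the disjoint tiles
$$Y_1=L\,R^+L^+,\qquad Y_2=L^+L\,R^+,\qquad Y_3=R^+L^+L,\tag{1}$$
which are cyclic shifts of one another. Together with $RRR$ they form a known pattern: the non-extendible packing of four cubes (Dutour Sikirić, Itoh, and Poyarkov 2007), or the "Shifts" basis of Bennett et al. (1999).

## The Parity Construction

If each letter were a single interval, $M$ would carry less than a $1/k$ fraction of the volume. We now represent each letter by a block of coordinates, in such a way that $M$ is heavy but still behaves like a thin layer.

Fix integers $k\ge1$ and $w\ge2$, and let $\epsilon\le1/(3k)$. Set $q=8kw^4$ and $\mu=\epsilon/(8w^3)$, and define
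$$I_L=[0,k\epsilon],\qquad I_M=[k\epsilon,k\epsilon+\mu],\qquad I_R=[k\epsilon+\mu,2k\epsilon+\mu].$$
The *cell* of a word $z\in\Sigma^{2q}$ is $\prod_i I_{z_i}$.

Group the $2q$ positions into consecutive pairs. A *vertex* is a word without $M$. It is even or odd according to its number of $R$'s. In each pair of a vertex, the first position is *active* if the earlier pairs contain an even number of $R$'s, and otherwise the second is active. Let $T(v)$ be the tile of all words obtained from the vertex $v$ by turning any subset of its active letters into $M$.

A word is *valid* if each pair contains at most one $M$ and its first $M$, if any, is in the position that the earlier pairs make active. All words of $T(v)$ are valid.

Let $\hat L$, $\hat R$ and $\hat M$ be the unions of the cells of the even vertices, the odd vertices and the valid non-vertices, respectively. Put $\hat\Sigma=\hat L\cup\hat M\cup\hat R$.

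**Example 1.** Consider the two-pair word $ML\;LM$. Its last position is active only if the first pair is odd, so the first $M$ must stand for $R$. The word therefore lies in exactly two tiles, those of the even vertex $RL\;LR$ and the odd vertex $RL\;LL$.

**Lemma 2.** *The sets $\hat L$, $\hat R$, $\hat L\cup\hat M$ and $\hat M\cup\hat R$ are $k$-thick. Moreover, $|\hat M|=W|\hat L|=W|\hat R|$, where $2^w-1\le W\le e^w$.*

*Proof.* Take a valid non-vertex $z$ and look for a vertex $v$ with $z\in T(v)$, filling in the $M$'s from left to right. Each choice except the last is forced, because the next $M$ must be active. The last choice is free.

Hence $z$ has exactly one even completion and one odd completion. The tiles of even vertices thus partition $\hat L\cup\hat M$, and those of odd vertices partition $\hat M\cup\hat R$. All these tiles, and all vertex cells, are $k\epsilon$-bounded boxes. Finally, $\mu/(k\epsilon)=w/q\le1$, so $W=(1+w/q)^q-1$ lies in the stated range. ∎

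For $Y\subseteq\Sigma^D$, the *lift* $\hat Y$ is the union of the sets $\hat z_1\times\dots\times\hat z_D$ over $z\in Y$. Different positions may use different values of $w$. By Lemma 2, the lift of a tileable set is $k$-thick.

Lifts are safe sets of ReLU networks. The condition $x_i\in[a,b]$ reads $\min(x_i-a,b-x_i)\ge0$. Unions correspond to maxima and Cartesian products to minima, and each costs a constant number of ReLU units. The sets $\hat L,\hat M,\hat R$ are built pair by pair with $O(q)$ such operations, by tracking whether the prefix is even, is odd, or already contains an $M$. So if $Y$ is built from letters by $s$ unions and products, then $\hat Y$ is the safe set of a network whose number of units is polynomial in $s$ and the dimension.

### Probes

Let $I'_L\subseteq I_L$ and $I'_R\subseteq I_R$ be the intervals of length $\epsilon/8$ adjacent to $I_M$. A *probe* is generated as follows.

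1. Draw $\psi(M)$ uniformly from $\hat M$.
2. For each of its coordinates that lies in $I_M$, independently draw two *substitutes*, one uniform in $I'_L$ and one uniform in $I'_R$.
3. Let $\Pi$ be the set of all points obtained from $\psi(M)$ by replacing any subset of these coordinates with substitutes.
4. Let $\psi(L),\psi(R)\in\Pi$ be the points in the cells of the even and odd completions, respectively.

Almost surely, no point of $\Pi$ lies on a cell boundary or on a cut of a given splitting tree. We ignore this null event throughout.

**Lemma 3.** *(i) The law of $\psi(L)$ is within total variation distance $2/w$ of the uniform law on $\hat L$.*

*(ii) If an $(\epsilon/2)$-bounded box $r$ contains $\psi(M)$ and $r\cap\Pi\subseteq\hat\Sigma$, then $r$ contains $\psi(L)$ or $\psi(R)$.*

*Proof.* (i) Start from a uniform point of $\hat L\cup\hat M$ instead of $\hat M$. This changes the law by at most $1/(1+W)\le1/w$. The point now lies in the box of $T(v)$ for a uniform even vertex $v$, and given $v$ its coordinates are independent.

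After substitution, each inactive coordinate is uniform on its long interval. Each active coordinate is a mixture of that uniform law and, with weight at most $w/q$, the uniform law on a subinterval $8k$ times shorter. Its $\chi^2$-divergence from uniform is at most $8k(w/q)^2$. The total Kullback–Leibler divergence is therefore at most $8kw^2/q=1/w^2$, and Pinsker's inequality contributes at most another $1/w$.

(ii) The two substitutes of a coordinate lie on opposite sides of it, less than $\epsilon/2$ apart. So the corresponding side of $r$ contains at least one of them. Choosing one for each coordinate in $I_M$ defines a vertex $v$.

Make only the first $i-1$ of these substitutions. The resulting point lies in $r\cap\Pi$, so its word is valid. Its first $M$ is the $i$-th original one, which is therefore active in $v$. This holds for every $i$, so $v$ is one of the two completions. ∎

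For a word $z$, we define $\psi(z)$ using an independent probe in each position. Then $\psi(z)\in\hat Y$ exactly when $z\in Y$. The *trace* of a box $r$ is $\{z:\psi(z)\in r\}$. It is a product of subsets of $\Sigma$.

## Limits of Iterative Refinement

In this section, $w=100$, $Y=Y_1\cup Y_2\cup Y_3$ and $\Gamma_0=\hat Y\subseteq[0,1]^{6q}$. We first show that splitting loses a constant fraction of $\Gamma_0$.

**Lemma 4.** *There is an absolute constant $\tau>0$ such that, in every splitting tree of $[0,1]^{6q}$, the $\epsilon$-bounded leaves of purity at least $1-\tau$ cover at most $3/4$ of $\Gamma_0$.*

*Proof.* Call these leaves *good*, and let $U$ be the unsafe part of their union. Put $h_1=LMM$, $h_2=MLM$ and $h_3=MML$. Their lifts have a common volume $H$, and $|\Gamma_0|=3(1+1/W)^2H\le4H$. For $\tau\le1/2$, we get $|U|\le2\tau|\Gamma_0|\le8\tau H$.

Draw three independent probes, indexed by superscripts. Let $\Pi_1=\{\psi^1(L)\}\times\Pi^2\times\Pi^3$, and define $\Pi_2,\Pi_3$ cyclically.

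*Step 1: each $\Pi_j$ rarely meets $U$.* By symmetry, take $j=1$. At a cost of $2/w$ in probability, assume that $\psi^1(L)$ is uniform on $\hat L$.

Call a coordinate *central* if it lies in $I'_L\cup I_M\cup I'_R$. All points of $\Pi_1$ have the same central coordinates. A given coordinate is central with probability at most $1/(4k)$ on $\hat L$ and on $\hat L\cup\hat M$, and hence at most $1/(2k)$ on $\hat M$. The expected number of central coordinates is thus at most $24w^4$. It exceeds $n_0=24w^5$ with probability at most $1/w$.

Fix a set of $s$ coordinates and a choice of left or right substitute for each. On the event that these coordinates lie in $I_M$, the substituted point has density at most $(8\mu/\epsilon)^s/H\le1/H$. A point with at most $n_0$ central coordinates can arise from at most $2^{n_0}$ such choices. Taking $\tau=2^{-n_0-3}/w$, we obtain
$$\Pr[\Pi_1\cap U\ne\emptyset]\le\frac3w+\frac{2^{n_0}|U|}{H}\le\frac4w.$$

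*Step 2: if no $\Pi_j$ meets $U$, then good leaves contain at most two of the points $\psi(h_j)$.* Suppose they contain all three. Let $S_1\times S_2\times S_3$ be the trace of the leaf containing $\psi(h_1)$.

Every point of $\Pi_1$ in this leaf is safe. Hence $\{L\}\times S_2\times S_3\subseteq Y$, and by Lemma 3(ii) neither $S_2$ nor $S_3$ equals $\{M\}$. Since $LMR\notin Y$, we have $S_3=L^+$. Since $LLL\notin Y$, we then have $S_2=R^+$. So this trace contains $Y_1$ and is not all of $\Sigma^3$. Likewise, $Y_2$ and $Y_3$ each lie in the trace of a leaf.

The root has trace $\Sigma^3$ and no leaf does. Consider the last node with this trace. Its cut divides $\Sigma$, in one of the three positions, into two nonempty parts. By (1), one of the tiles has side $L^+$ in that position and another has side $R^+$. One of these two tiles is divided, which is a contradiction.

*Step 3: averaging.* The expected number of points $\psi(h_j)$ in good leaves is at most $2+12/w$. Each $\psi(h_j)$ is within $2/w$ of uniform on the lift of $h_j$, and these three lifts miss at most a fraction $2/W$ of $\Gamma_0$. The coverage is therefore at most $2/3+6/w+2/W<3/4$. ∎

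**Theorem 5.** *There are absolute constants $C$ and $p$ with the following property. For all integers $k\ge1$ and $d\ge Ck$, and all $\epsilon\le1/(3k)$, there is a ReLU network with $\operatorname{poly}(d)$ units and a $k$-thick safe set such that, for every splitting tree of $[0,1]^d$ and every $\rho\in(0,1]$, the $\epsilon$-bounded leaves of purity at least $\rho$ have coverage at most*
$$\rho^{-p}\,e^{-d/(Ck)}.$$

The tree may be arbitrarily large and may be chosen with full knowledge of the network. Pooling such leaves from $T$ trees multiplies the bound by at most $T$. So at fixed purity, a forest such as that of RF-ProVe needs $\Omega(e^{d/(Ck)})$ trees to reach constant coverage with $\epsilon$-bounded leaves.

*Proof.* Choose $p$ with $(1-\tau)^p\le1/20$. For a box $A\subseteq[0,1]^{6q}$, let $g(A)$ be the supremum, over splitting trees of $A$, of
$$\sum_{\epsilon\text{-bounded leaves }r}|r\cap\Gamma_0|\operatorname{pur}(r)^p.$$
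Lemma 4 gives $g([0,1]^{6q})\le(3/4+1/20)|\Gamma_0|=\frac45|\Gamma_0|$. If a cut divides $A$ into $A'$ and $A''$, then $g(A)\ge g(A')+g(A'')$.

Let $t=\lfloor d/(6q)\rfloor$ and $\Gamma=\Gamma_0^t\times[0,1]^{d-6qt}$, which is $k$-thick. For a box $A=A_1\times\dots\times A_t\times A_*$, define
$$\Phi(A)=|A_*|\prod_i g(A_i).$$
A cut affects only one factor, so $\Phi$ of a node is at least the sum of $\Phi$ over its children. Safe volume and purity are both multiplicative, so every $\epsilon$-bounded box $r$ satisfies $|r\cap\Gamma|\operatorname{pur}(r)^p\le\Phi(r)$.

Summing over the leaves bounds the coverage by $\rho^{-p}(4/5)^t$. Take $C=480w^4$. Then $t\ge d/(12q)$, and so $(4/5)^t\le e^{-t/5}\le e^{-d/(Ck)}$. ∎

## Hardness of ε-RUA-DNN

The instance of Theorem 5 is easy for an algorithm that is not restricted to splitting. To defeat general algorithms, we hide a graph coloring in the partition. We start from the following result of Feige et al. (2002):

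> There is $\delta>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.

We call graphs of the second kind *far*.

### A Gap for Strong Powers

For a graph $G$ on $V$, let $\alpha_s(G)$ be the independence number of its $s$-th strong power. This is the largest size of a set $I\subseteq V^s$ in which any two distinct tuples have a coordinate where they are distinct and nonadjacent.

The next proof adapts the tensoring argument of Dinur and Steurer (2014). Permuting colors to obtain a coloring of $G$ follows Feige and Kilian (1998) and Feige et al. (2002).

**Lemma 6.** *Given a 5-regular graph $F$ on $n$ vertices and an integer $t\ge2$, one can construct in time $n^{O(\log t)}$ a graph $G$ on a set $V$, with maximum degree $t^{O(1)}$, and a power of three $K=t^{O(1)}$, such that:*

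1. *if $F$ is 3-colorable, then $G$ is $K$-colorable;*
2. *if $F$ is far, then $\alpha_s(G)\le2\,(|V|/(4K))^s$ for $0\le s\le t$.*

*Proof.* Let $E$ be the edge set of $F$. Let $V_1$ consist of the pairs $(e,a)$, where $e\in E$ and $a$ is one of the six proper colorings of its ends.

Let $\Lambda$ be the symmetric random-walk matrix of an explicit constant-degree expander on $E$, with nontrivial eigenvalues at most $1/2$ in absolute value. Define matrices on $V_1$ by their entries at $((e,a),(e',a'))$:

- $J_1=1$ if $e=e'$, and $J_1=0$ otherwise;
- $B'=|e\cap e'|/10$ and $B''=(\Lambda^2)_{ee'}$;
- $Z'$ is the number of common ends on which $a$ and $a'$ agree, divided by 10.

Put $B_1=(B'+B'')/2$ and $Z_1=(Z'+B'')/2$. All these matrices are *completely positive*, meaning that they are sums of matrices $xx^\top$ with $x\ge0$.

Write $A\preceq A'$ if $f^\top Af\le f^\top A'f$ for all $f\ge0$. This relation survives tensoring with $xx^\top$ for $x\ge0$, as one sees by contracting $f$ with $x$. It therefore survives tensoring with any completely positive matrix.

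*Claim: if $F$ is far, then $Z_1\preceq(1-\eta)J_1$ for some $\eta=\eta(\delta)>0$.*

Within this claim, divide all quadratic forms by $|E|$. Write $f(e,a)=h(e)\pi(e,a)$, where $h\ge0$ and each $\pi(e,\cdot)$ is a probability vector. Scale so that $f^\top J_1f=\|h\|^2=1$.

Suppose $f^\top Z_1f>1-\eta$. The forms of $Z'$ and $B''$ are at most 1, so both exceed $1-2\eta$. Expansion then gives $\operatorname{Var}h<3\eta$, and hence $\|h-1\|^2\le2\operatorname{Var}h<6\eta$. Since $0\le Z'\le B'$ entrywise, the seminorm defined by $Z'$ satisfies $\|f-\pi\|_{Z'}\le\|h-1\|$. Thus
$$\|\pi\|_{Z'}\ge\sqrt{1-2\eta}-\sqrt{6\eta}.$$

For a vertex $x$ of $F$, let $P_x$ be the law of the color that $\pi$ gives to $x$ through a random incident edge. Then
$$\|\pi\|_{Z'}^2=\mathbb E_x\sum_iP_x(i)^2\le\mathbb E_x\max_iP_x(i)\le1-\delta/2.$$
For the last inequality, give each $x$ its most likely color. On each edge that this coloring leaves monochromatic, $\pi$ disagrees with it at one end or both. For small $\eta$ the two bounds conflict, which proves the claim.

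*Construction.* Choose $b=O(\log t)$ with $23t(1-\eta)^b\le1/2$ and $23(3/5)^b\le1$. Let $V=V_1^b$, and let $J,B,Z$ be the $b$-th tensor powers of $J_1,B_1,Z_1$. Join two vertices when their entry in $Z$ is smaller than their entry in $B$. The maximum degree is $2^{O(b)}$. Let $K$ be the least power of three that is at least $6^b$.

*Item 1.* Take a proper 3-coloring of $F$, and permute its colors separately in each of the $b$ coordinates. Each of the $6^b$ choices selects a subset of $V$ on which $Z=B$. These independent sets partition $V$.

*Item 2.* Put $Q=J+23B$. The diagonal entries of $B_1$ are at most $3/5$, so those of $Q$ are at most 2. Distinct vertices with $J=1$ are adjacent, so $Q=23Z$ on distinct nonadjacent pairs. By the claim, $Z\preceq(1-\eta)^bJ\preceq(1-\eta)^bQ$.

Let $f$ be the indicator of an independent set $I\subseteq V^s$. Charging each pair of distinct tuples to a coordinate that separates them gives
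$$f^\top Q^{\otimes s}f\le2^s|I|+23\sum_{i=1}^s f^\top\big(Q^{\otimes(i-1)}\otimes Z\otimes Q^{\otimes(s-i)}\big)f\le2^s|I|+\tfrac12f^\top Q^{\otimes s}f.$$

The entries of $Q$ depend only on the underlying tuples of edges. As a matrix on $E^b$, it is positive semidefinite with row sums 24. Hence $f^\top Q^{\otimes s}f\ge24^s|I|^2/|E|^{bs}$. Combining the two bounds gives
$$|I|\le2(|E|^b/12)^s\le2(|V|/(4K))^s.\qquad∎$$

### Selectors and Names

A thin layer must be attached to one of two sides. To encode colors, we need a set that can be attached to any one of $K$ others, with an exact tiling in every case. Let $y_j\in\Sigma^K$ have $L$ in position $j$ and $M$ elsewhere.

**Lemma 7** (selectors). *If $K$ is a power of three, then $\Sigma^K$ can be partitioned into sets $A_0,A_1,\dots,A_K$ and $A_\infty=\{R^K\}$ such that:*

1. *$M^K\in A_0$;*
2. *for $j\in[K]$, the set $A_j$ contains $y_j$, and all its words have $L$ in position $j$;*
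3. *for $j\in[K]\cup\{\infty\}$, both $A_j$ and $A_0\cup A_j$ are tileable.*

*These sets can be built with $\operatorname{poly}(K)$ unions and products.*

*Proof.* For $K=1$, take $A_0=\{M\}$ and $A_1=\{L\}$.

Let $X=\Sigma^3\setminus(Y_1\cup Y_2\cup Y_3\cup\{RRR\})$. Inspection of the 27 words gives
$$X\cup Y_1=L^+R^+R^+\;\sqcup\;LL^+L\;\sqcup\;RRL^+\;\sqcup\;RL^+R^+\;\sqcup\;L^+RL,\tag{2}$$
$$X\cup\{RRR\}=R^+R^+R^+\;\sqcup\;LLL\;\sqcup\;LR^+R\;\sqcup\;RLR^+\;\sqcup\;R^+RL.\tag{3}$$
By (3), the words of $X$ that begin with $L$ form the tileable set $LLL\sqcup LR^+R$.

To pass from $K$ to $3K$, put $P=A_1\cup\dots\cup A_K$ and substitute
$$L\mapsto P,\qquad M\mapsto A_0,\qquad R\mapsto A_\infty.$$
By induction, this sends tiles to tileable sets. The same holds if, in one position, $L$ is sent to a single $A_j$.

The new $A_0$ is the image of $X$. For $i=1,2,3$, divide the image of $Y_i$ into $K$ parts according to the set $A_j$ that contains its $i$-th factor. These $3K$ parts are tileable, and items 1 and 2 hold. Equation (3) gives item 3 for $\infty$.

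By cyclic symmetry, it remains to tile the union of the new $A_0$ with the $j$-th part of the image of $Y_1$. Its words with first factor in $A_0\cup A_j\cup A_\infty$ form the image of (2), with the first $L$ sent to $A_j$. For each $j'\in[K]\setminus\{j\}$, its words with first factor in $A_{j'}$ form the image of $LLL\sqcup LR^+R$, with the first $L$ sent to $A_{j'}$. All these sets are tileable. ∎

Next we represent the graph $G$ of Lemma 6 by tiles. Greedily compute $\kappa:V\to[m]$, with $2\le m=t^{O(1)}$, so that distinct vertices within distance two receive different values.

**Lemma 8** (names). *One can construct tiles $N_v\subseteq\Sigma^{D_1}$ for $v\in V$, with $D_1=(t\log n)^{O(1)}$ and sides among $\{L\},L^+,R^+$, such that:*

1. *all $N_v$ have the same number of sides equal to $\{L\}$;*
2. *if $u$ and $v$ are adjacent, then $N_u\cap N_v\ne\emptyset$;*
3. *if $u$ and $v$ are distinct and nonadjacent, then $N_u$ and $N_v$ have disjoint sides in at least two positions;*
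4. *for every independent set $S$, the complement of $\bigcup_{v\in S}N_v$ is tileable.*

*Proof.* Give all vertices and edges distinct binary identifiers of the same length $O(\log t\log n)$. Encode the bit 0 as $L\,R^+$ and the bit 1 as $R^+L$.

Use one block of positions for each pair $\{i,j\}\subseteq[m]$. If $\kappa(v)\notin\{i,j\}$, all sides of $N_v$ in this block are $L^+$. If $\kappa(v)=i$, the block encodes the unique edge from $v$ to a vertex of value $j$, or encodes $v$ itself if there is no such edge.

Item 1 is immediate. Adjacent vertices carry the same code in the only block where both carry one, and $L^+$ meets every side in use. This gives item 2. Distinct nonadjacent vertices carry different codes in some block, which gives item 3.

For item 4, enlarge every side $L^+$ to $\Sigma$. The enlarged sets for $v\in S$ remain disjoint, and each is a union of tiles of the product partition $\{\{L\},R^+\}^{D_1}$. So the complement of their union is tileable. Splitting each side $\Sigma$ into $L^+$ and $\{R\}$ tiles each enlarged set, with $N_v$ as one of the tiles. ∎

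### The Reduction

With $P=A_1\cup\dots\cup A_K$ and $D=mK+D_1$, define $Y\subseteq\Sigma^D$ by
$$Y=\big(P^m\times\Sigma^{D_1}\big)\ \cup\ \bigcup_{v\in V}P^{\kappa(v)-1}\times A_0\times P^{m-\kappa(v)}\times N_v.\tag{4}$$

A *heavy word* for $v$ has $M^K$ in selector $\kappa(v)$ and some $y_j$ in each other selector. Its name part has $M$ wherever $N_v$ allows it, and $L$ elsewhere. There are $|V|K^{m-1}$ heavy words. Call a product set *admissible* if none of its sides equals $\{M\}$.

**Proposition 9.** *If $F$ is 3-colorable, then $Y$ is tileable. If $F$ is far and $s\le t$, then pairwise disjoint admissible subsets of $Y^s$ contain at most a fraction $2\cdot4^{-s}$ of the $s$-tuples of heavy words.*

*Proof.* Let $\chi:V\to\mathbb Z_K$ be a proper coloring. For $j\in[K]^m$, let $S_j$ be the color class of $j_1+\dots+j_m \bmod K$. Take the sets
$$A_{j_1}\times\dots\times(A_0\cup A_{j_{\kappa(v)}})\times\dots\times A_{j_m}\times N_v\qquad(v\in S_j)$$
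and
$$A_{j_1}\times\dots\times A_{j_m}\times\Big(\Sigma^{D_1}\setminus\bigcup_{v\in S_j}N_v\Big).$$
They are tileable by Lemmas 7 and 8. As $j$ varies, they cover each word of $P^m\times\Sigma^{D_1}$ exactly once.

Any other word of $Y$ determines $v$, because each class of $\kappa$ is independent. It also determines all entries of $j$ except $j_{\kappa(v)}$, which is then fixed by $\chi(v)$. So these sets partition $Y$.

For the second statement, let an admissible $S\subseteq Y$ contain a heavy word for $v$. We make three observations.

- *The name part of $S$ is $N_v$.* Changing one name letter within $S$ must give a name in some $N_u$ with $\kappa(u)=\kappa(v)$. Lemma 8(3) forces $u=v$. So each name side of $S$ lies in the corresponding side of $N_v$, and admissibility gives equality.
- *$S$ contains no other heavy word.* A different heavy word would need a different selector part. Since $S$ is a product, it would then contain a word with $M^K$ in two selectors, and no such word lies in $Y$.
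- *$S\supseteq\{y_{j_1}\}\times\dots\times\{y_{j_m}\}\times N_v$ for some $j\in[K]^m$.* All sides of $S$ in selector $\kappa(v)$ contain $M$. They cannot all contain $R$, because (4) excludes $R^K$. So one of them contains $L$.

Apply these observations to each factor of an admissible subset of $Y^s$ that contains a heavy tuple. The subset contains only one such tuple, and we can assign to it $s$ vertices and $s$ vectors in $[K]^m$.

Disjoint subsets that are assigned the same vectors have disjoint products of name tiles. By Lemma 8(2), their vertex tuples are distinct and form an independent set in the $s$-th strong power. At most $K^{ms}\alpha_s(G)$ heavy tuples are therefore covered, out of $(|V|K^{m-1})^s$. Lemma 6 completes the proof. ∎

**Proposition 10.** *There is an absolute constant $a$ with the following property. Given $F$, integers $t\ge2$, $k\ge1$ and $d\ge k(t\log n)^a$, and a power of two $\epsilon\le1/(4d)$, one can construct a ReLU network on $[0,1]^d$ in time $n^{O(\log t)}\operatorname{poly}(d,\log(1/\epsilon))$ such that:*

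1. *if $F$ is 3-colorable, its safe set is $k$-thick;*
2. *if $F$ is far, disjoint $\epsilon$-bounded boxes of purity above $1-\epsilon^d$ have coverage at most $4\cdot2^{-t}$.*

*Proof.* Lift (4), using $w_1=100D$ in the name positions and $w_2=3Dw_1$ in the selector positions. Let $\Gamma$ be $\hat Y^t$, padded with factors $[0,1]$. Before padding, the dimension is at most $16ktDw_2^4=k(t\log n)^{O(1)}$. Item 1 follows from Proposition 9 and Lemma 2. We prove item 2 in three steps.

*Step 1: heavy words dominate.* Normalize volumes so that $M$ has weight 1. Then $L$ and $R$ have weight $\omega_1$ in name positions and $\omega_2$ in selector positions, where $4^{-w_i}\le\omega_i\le2^{1-w_i}$.

By Lemma 8(1), all heavy words have the same weight, and it is at least $\omega_2^{m-1}\omega_1^D$. By Lemma 7(2), the union over $v$ in (4) has weight at most $(1+2\omega_1)^D\le1.01$ times the total heavy weight. The first set in (4) has weight at most $1.01K^m\omega_2^m$. Its ratio to the total heavy weight is at most $1.01K\omega_2\omega_1^{-D}\le0.01$.

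Let $\sigma$ be the uniform law on $\hat Y$. Let $\pi$ be the law of $\psi(h)$ for a uniform heavy word $h$ independent of the probes. By Lemma 3(i), their total variation distance is at most $0.02+2D/w_1<1/4$. Hence $\sigma\le\pi+\xi$ for a nonnegative measure $\xi$ of mass at most $1/4$.

*Step 2: removing impurity.* Divide each non-padding axis into $I_L,I_M,I_R$ and the remaining interval. Then $\Gamma$ is a union of cells of this grid.

Let $r$ be one of the boxes. Its purity exceeds $1/2$, so each non-padding side has length at most $5k\epsilon$. Every grid interval on that axis has length at least $\mu$, and $\mu/(5k\epsilon)\ge1/(4d)$.

Obtain $r'$ by trimming a fraction $1/(4d)$ from both ends of every side of $r$. A cell that meets $r'$ occupies at least a fraction $(4d)^{-d}\ge\epsilon^d$ of $r$, so it is safe. Thus the boxes $r'$ lie in $\Gamma$, share no points, are $(\epsilon/2)$-bounded, and satisfy $|r'|\ge|r|/2$.

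*Step 3: counting.* Fix the padding coordinates, and expand $\sigma^{\otimes t}\le(\pi+\xi)^{\otimes t}$ into $2^t$ terms. Consider a term with $s$ factors $\pi$. Fix the points drawn from $\xi$ and the probes in the other $s$ copies.

The nonempty traces of the boxes $r'$ are now disjoint subsets of $Y^s$. They are admissible by Lemma 3(ii). By Proposition 9, the term gives the union of these boxes mass at most $4^{-(t-s)}\cdot2\cdot4^{-s}=2\cdot4^{-t}$.

The trimmed boxes therefore have coverage at most $2\cdot2^{-t}$, and the original boxes at most twice that. ∎

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $k=k(d)$ be a positive integer computable in time polynomial in $d$, and let $\epsilon$ be the largest power of two that is at most $1/(4d)$.*

*Suppose a randomized algorithm runs in time $2^{d^{O(1)}}|\mathcal N|^{O(1)}$. Suppose that on every ReLU network with a $k$-thick safe set it returns, with probability at least $2/3$, disjoint $\epsilon$-bounded boxes of purity above $1-\epsilon^d$ and coverage at least $2^{-(d/k)^c}$.*

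1. *If $k\le d^{1-\gamma}$ for a fixed $\gamma>0$ and all large $d$, then NP has randomized quasi-polynomial-time algorithms.*
2. *If $k\le d/(\log d)^{1/c}$ for all large $d$, then NP has randomized $2^{O(n^\gamma)}$-time algorithms for every $\gamma>0$. In particular, randomized ETH fails.*

The purity requirement and the hypothesis on the safe set are those of Theorem 1. The time allowed exceeds what ε-ProVe needs, and the algorithm may inspect the weights and place its boxes anywhere.

*Proof.* Put $c=1/(3a)$. Given $F$ on $n$ vertices, take $d=\lceil(\log n)^{1/(c\gamma)}\rceil$ in case 1. In case 2, take $d=\lceil n^\beta\rceil$ for an arbitrarily small constant $\beta>0$. In both cases, $x=d/k$ satisfies $\log n=O(x^c)$.

Set $t=\lceil x^c\rceil+3$. Then $(t\log n)^a=O(x^{2/3})\le x$ for large $n$, so Proposition 10 applies. Also $4\cdot2^{-t}<2^{-x^c}$.

Run the algorithm on the resulting network, stopping it at its time bound. Check the disjointness, side lengths, purities and coverage of its output exactly, using the at most $4^d$ grid cells. If $F$ is 3-colorable, the check succeeds with probability at least $2/3$. If $F$ is far, it never succeeds. The total time is $2^{d^{O(1)}}n^{O(\log d)}$, which gives both conclusions. ∎

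## Discussion

The coverage loss of ε-ProVe cannot be removed by abandoning its grid. For splitting methods with $\epsilon$-bounded output and fixed tolerance, the exponent $d/k$ is optimal up to a constant factor. Under the assumptions of Theorem 11, general algorithms also need $k$ to be nearly linear in $d$ to guarantee constant coverage.

Both results are worst-case and asymptotic. Our constants are very large, so the bounds say nothing about benchmarks with a few dozen inputs.

Two questions remain for general algorithms. Theorem 11 gives the exponent $(d/k)^c$ for a small $c$, and we do not know whether it can be raised to $\Omega(d/k)$. Its proof also uses the exponentially small tolerance of Theorem 1, so it leaves open whether a fixed tolerance helps algorithms that do not rely on splitting.
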